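\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\He}{\mathit{He}}

\begin{document}

\title{\Large\bf Exact Convex Synthesis of Reset-Free LPV Controllers under Acyclic Hysteresis Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output-feedback synthesis for switched linear parameter-varying (LPV) systems under hysteresis switching leads to bilinear matrix inequalities, which have recently been convexified by resetting the controller state. This paper determines what the reset contributes. We consider regular plants, multiple parameter-dependent quadratic Lyapunov functions, and controllers that may use the parameter rate. If the transitions available at any one parameter value form no cycle, the reset-free problem is shown to be equivalent to the same linear matrix inequalities (LMIs), with no loss of performance and no increase in order. This covers the usual hysteresis logic in one parameter. It also covers rectangular partitions in any number of parameters, after an arbitrarily small change of the logic where switching surfaces meet. In one parameter, the LMI levels can alternatively be reached with resets and without the rate. Two examples with mode-dependent plants mark the limits of these results, whatever Lyapunov function is used. In the first, a near-optimal reset-free controller for an unmodified two-parameter partition needs at least $3n/2$ states for a plant of order $n$. In the second, a full-order controller can give up the reset or the rate without loss, but not both.
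\end{abstract}

{\bf Keywords:} Switched LPV systems, hysteresis switching logic, controller state reset, controller realization, LMI optimization.

\section{Introduction}

Switching LPV control divides a large parameter set into regions and assigns a controller and a Lyapunov function to each. Under hysteresis switching the regions overlap, and a controller stays active until the parameter reaches the edge of its region. Stability and an $\mathcal L_2$-gain bound follow if each Lyapunov function satisfies a bounded real inequality in its region and no switch increases the active function \cite{LuW04}.

For output feedback, the requirement at the switches is the difficult one. In terms of the usual synthesis variables $R_i,S_i$ \cite{WuYPB96,ApkA98}, Lu and Wu \cite{LuW04} enforced it at a switch from region $i$ to region $j$ by
\begin{equation}\label{luwu}
R_i\le R_j,\qquad S_i-R_i^{-1}\ge S_j-R_j^{-1},
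\end{equation}
or by the dual pair $S_j\le S_i$, $R_i-S_i^{-1}\le R_j-S_j^{-1}$. These conditions are sufficient only, and they are not convex. They become convex if one of the two variables is required to agree across the surface. Later designs have treated nonconvex conditions of this kind by iterative local optimization \cite{HanN14,ZhaN17}.

Another line of work lets the controller state jump. Resets that use plant state information appear in \cite{LuWK06}. Resets computed from the controller state alone give convex conditions under average dwell time \cite{YuaW15,YuaLWD16}. Wu \cite{Wu26} carried this idea over to hysteresis switching, obtained LMIs for the gains and reset matrices together, and applied them to an active magnetic bearing (AMB). The convexity of that formulation is attributed to the reset.

It is also known that the behavior of a switched controller depends on its realizations. Hespanha and Morse \cite{HesM02} and Blanchini, Miani and Mesquine \cite{BlaMM09} chose realizations, generally of higher order, to obtain stability under arbitrary switching. For non-switched designs with one parameter, parameter-dependent controller coordinates can remove the dependence on the parameter rate; see \cite{Lee97}. To our knowledge, it has not been asked whether the resets of \cite{Wu26} achieve anything that a better realization of the same order could not.

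This paper answers that question. Hysteresis places the switch from $i$ to $j$ and the switch from $j$ to $i$ at different parameter values, so each can be given its own controller coordinates. Theorem \ref{thm:main} uses this freedom to show that the bilinear reset-free problem is \emph{equivalent} to the LMIs of \cite{Wu26}. It assumes a regular plant, allows the controller to use the parameter rate as in \cite{Wu26}, and requires that the transitions available at any one parameter value form no cycle. The resulting reset-free conditions are convex, necessary as well as sufficient for the multiple Lyapunov function test, and strictly less conservative than (\ref{luwu}) and its dual. Theorems \ref{thm:one} and \ref{thm:grid} treat one parameter and rectangular partitions. Theorems \ref{thm:corner} and \ref{thm:rate} show, for mode-dependent plants, that neither the condition on cycles nor the use of the rate can be dropped at full order. These two lower bounds concern the true closed-loop gain.

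We write $\He\{M\}=M+M^T$, use $\star$ for blocks determined by symmetry, and order symmetric matrices by definiteness. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_2$ is the $\mathcal L_2$ norm. A function is $C^1$ on a compact set if it is $C^1$ on a neighborhood of it. For a function $Y(\rho)$, $\dot Y$ means $\sum_k\dot\rho_k\,\partial Y/\partial\rho_k$. The argument $\rho$ is usually omitted.

Section \ref{sec:approach} derives the synthesis conditions and the controllers. Section \ref{sec:case} presents the two examples and revisits the AMB design. Section \ref{sec:conc} gives concluding remarks.

\section{Reset-Free LPV Control Approach}\label{sec:approach}

Let the parameter $\rho$ take values in a compact set $\cP\subset{\bf R}^m$, with $\dot\rho$ in a compact box $\cV$ containing the origin. Let $\cP$ be the union of compact regions $\cP_1,\dots,\cP_{N_p}$. In mode $i$ the plant is
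\begin{equation}\label{plant}
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_i&B_{1,i}&B_{2,i}\\ C_{1,i}&0&D_{12,i}\\ C_{2,i}&D_{21,i}&0\end{bmatrix}
\begin{bmatrix}x\\ w\\ u\end{bmatrix},\qquad x\in{\bf R}^n .
\end{equation}
We call the plant \emph{regular} under the following assumptions, which are in force throughout.
\begin{description}
\item[(A1)] The matrices in (\ref{plant}) are continuous functions of $\rho\in\cP_i$.
\item[(A2)] $D_{12,i}$ has full column rank and $D_{21,i}$ has full row rank on $\cP_i$.
\end{description}

The switching surfaces are closed, possibly empty sets $\cS_{ij}\subset\cP_i\cap\cP_j$, $i\ne j$. The logic generates a mode signal $\sigma$ with $\rho(t)\in\cP_{\sigma(t)}$. It switches finitely often in bounded time, and from $i$ to $j$ only on $\cS_{ij}$. The initial mode may be any whose region contains the initial parameter. The resulting pairs $(\rho,\sigma)$, with $\rho$ Lipschitz and $\dot\rho\in\cV$ almost everywhere, are called \emph{admissible}.

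For each $\rho$, let $\cG(\rho)$ be the undirected graph on the modes with one edge for every ordered pair $(i,j)$ such that $\rho\in\cS_{ij}$. The logic is \emph{acyclic} if no $\cG(\rho)$ contains a cycle, two parallel edges being counted as a cycle. This is a condition at each single parameter value. It does not exclude the hysteresis loop $i\to j\to i$.

The usual logic in one parameter is the \emph{chain}: $\cP_i=[l_i,r_i]$ with
\[
l_1<l_2<r_1<l_3<r_2<\dots<l_{N_p}<r_{N_p-1}<r_{N_p}.
\]
Mode $i$ switches to $i+1$ when $\rho$ reaches $r_i$, and to $i-1$ when $\rho$ reaches $l_i$. The endpoints other than $l_1$ and $r_{N_p}$ are called \emph{thresholds}. Every $\cG(\rho)$ has at most one edge, so a chain is acyclic.

The controllers have the form used in \cite{Wu26},
\begin{equation}\label{ctrl}
\begin{aligned}
\begin{bmatrix}\dot x_k\\ u\end{bmatrix}&=
\begin{bmatrix}A_{k,i}(\rho,\dot\rho)&B_{k,i}(\rho)\\ C_{k,i}(\rho)&D_{k,i}(\rho)\end{bmatrix}
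\begin{bmatrix}x_k\\ y\end{bmatrix},\qquad x_k\in{\bf R}^{n_k},\\
x_k^+&=\Delta_{ij}(\rho)x_k\quad\text{at a switch from $i$ to $j$},
\end{aligned}
\end{equation}
with continuous matrices. A controller is \emph{reset-free} if all $\Delta_{ij}=I$. It is \emph{rate-free} if no $A_{k,i}$ depends on $\dot\rho$.

Let $x_{cl}=(x,x_k)$ and fix levels $\gamma_i>0$. A \emph{certificate} is a family $V_i=x_{cl}^TX_i(\rho)x_{cl}$, with $X_i>0$ of class $C^1$ on $\cP_i$, such that
\begin{align}
\dot V_i+\gamma_i^{-1}\|z\|^2-\gamma_i\|w\|^2&<0 &&\text{for }\rho\in\cP_i,\ \dot\rho\in\cV,\ (x_{cl},w)\ne0,\label{flow}\\
V_j(x,\Delta_{ij}x_k)&\le V_i(x,x_k)&&\text{for }\rho\in\cS_{ij}.\label{jump}
\end{align}
A controller \emph{attains level} $\gamma$ if the closed loop is exponentially stable, uniformly over admissible pairs, and the supremum of its $\mathcal L_2$ gain over these pairs is less than $\gamma$. By compactness and integration of (\ref{flow})--(\ref{jump}), a controller with a certificate attains level $\max_i\gamma_i$. Reset-free synthesis is the bilinear problem of solving (\ref{flow})--(\ref{jump}) with $\Delta_{ij}=I$.

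\begin{thm}\label{thm:main}
Consider the regular plant (\ref{plant}) and fix the levels $\gamma_i$. If the logic is acyclic, the following statements are equivalent.
\begin{enumerate}
\item[(a)] A controller (\ref{ctrl}) of some order, with resets allowed, has a certificate.
\item[(b)] There are symmetric $C^1$ functions $R_i,S_i$ such that, for $\rho\in\cP_i$ and $\dot\rho\in\cV$,
\begin{align}
\mathcal N_R^T\begin{bmatrix}\He\{A_iR_i\}-\dot R_i&\star&\star\\ C_{1,i}R_i&-\gamma_iI&\star\\ B_{1,i}^T&0&-\gamma_iI\end{bmatrix}\mathcal N_R&<0,\label{lmiR}\\
\mathcal N_S^T\begin{bmatrix}\He\{S_iA_i\}+\dot S_i&\star&\star\\ B_{1,i}^TS_i&-\gamma_iI&\star\\ C_{1,i}&0&-\gamma_iI\end{bmatrix}\mathcal N_S&<0,\label{lmiS}\\
\begin{bmatrix}R_i&I\\ I&S_i\end{bmatrix}&>0,\label{lmiC}
\end{align}
and, for $\rho\in\cS_{ij}$,
\begin{equation}\label{lmiB}
R_i\le R_j,\qquad S_j\le S_i .
\end{equation}
The columns of $\mathcal N_R$ and $\mathcal N_S$ are bases of the kernels of $[B_{2,i}^T\ D_{12,i}^T\ 0]$ and $[C_{2,i}\ D_{21,i}\ 0]$.
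\item[(c)] A reset-free controller (\ref{ctrl}) of order $n$ has a certificate.
\end{enumerate}
The equivalence of (a) and (b) holds for every logic.
\end{thm}

\begin{proof}
Write $P_i=R_i^{-1}$ and $Z_i=S_i-P_i$. Define matrices $\Phi_i,\Psi_i$ by
\begin{align*}
h_i(Y;x,w,u)&=2x^TY(A_ix+B_{1,i}w+B_{2,i}u)\\
&\qquad+\gamma_i^{-1}\|C_{1,i}x+D_{12,i}u\|^2-\gamma_i\|w\|^2,\\
x^T\Phi_i(Y)x&=\min_u\max_w h_i(Y;x,w,u),\\
x^T\Psi_i(Y)x&=\max\{h_i(Y;x,w,0):\ C_{2,i}x+D_{21,i}w=0\}.
\end{align*}
By Schur complements and completion of squares, (\ref{lmiR})--(\ref{lmiC}) take the standard Riccati form \cite{WuYPB96}
\begin{equation}\label{ric}
\dot P_i+\Phi_i(P_i)<0,\qquad \dot S_i+\Psi_i(S_i)<0,\qquad 0<P_i<S_i .
\end{equation}
Clearly (c) implies (a).

\emph{Step 1: (a) implies (b).} Define $C^1$ matrices $0<P_i\le S_i$ by
\begin{equation}\label{proj}
x^TS_ix=V_i(x,0),\qquad x^TP_ix=\min_{x_k}V_i(x,x_k).
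\end{equation}
If $x_k=0$ and $y=0$, then $u=0$ and $\dot x_k=0$, so (\ref{flow}) gives the second inequality of (\ref{ric}). At the minimizing $x_k$ we have $\dot V_i=x^T\dot P_ix+2x^TP_i\dot x$. Taking $w=B_{1,i}^TP_ix/\gamma_i$ and bounding below by the minimum over $u$ gives the first inequality.

Setting $x_k=0$ in (\ref{jump}) gives $S_j\le S_i$. Minimizing over $x_k$ gives $P_j\le P_i$. Finally, adding the same small positive multiple of $I$ to every $S_i$ makes $P_i<S_i$ and preserves the other inequalities.

\emph{Step 2: (b) implies (a).} In each mode use the standard controller of \cite{WuYPB96,Wu26}, written in observer coordinates. With the index $i$ omitted, it is
\begin{equation}\label{central}
A_k=A_k^0+Z^{-1}\dot P,\qquad B_k=-Z^{-1}SL,\qquad C_k=F,\qquad D_k=0,
\end{equation}
where
\begin{align*}
F&=-(D_{12}^TD_{12})^{-1}(\gamma B_2^TP+D_{12}^TC_1),\\
L&=-(\gamma S^{-1}C_2^T+B_1D_{21}^T)(D_{21}D_{21}^T)^{-1},\\
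ZA_k^0&=A^TP+S(A+B_2F+LC_2)+\gamma^{-1}S(B_1+LD_{21})B_1^TP\\
&\qquad+\gamma^{-1}C_1^T(C_1+D_{12}F).
\end{align*}
Take $V_i=x^TP_ix+(x-x_k)^TZ_i(x-x_k)$. The maximum over $w$ of the left side of (\ref{flow}) equals
\[
x_k^T\big(\dot P_i+\Phi_i(P_i)\big)x_k+(x-x_k)^T\big(\dot S_i+\Psi_i(S_i)\big)(x-x_k),
\]
since $A_k$ cancels the cross term. Hence (\ref{flow}) holds.

On $\cS_{ij}$, condition (\ref{lmiB}) gives $S_i-P_j\ge Z_i>0$. Choose
\begin{equation}\label{reset}
\Delta_{ij}=(S_i-P_j)^{-1}Z_i .
\end{equation}
Expanding both sides verifies the identity
\begin{align*}
V_i(x,x_k)-V_j(x,\Delta_{ij}x_k)&=(x-\Delta_{ij}x_k)^T(S_i-S_j)(x-\Delta_{ij}x_k)\\
&\qquad+x_k^T\big(Z_i-Z_i(S_i-P_j)^{-1}Z_i\big)x_k .
\end{align*}
Both terms are nonnegative, which proves (\ref{jump}). For the next step, note that $\Delta_{ij}$ is $C^1$ near $\cS_{ij}$. There it is a product of two positive definite matrices, so its eigenvalues are positive.

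\emph{Step 3: matching the coordinates.} We construct invertible $C^1$ matrices $T_i(\rho)$ with
\begin{equation}\label{match}
T_i=T_j\Delta_{ij}\quad\text{on }\cS_{ij}.
\end{equation}
The argument adapts the classical proof that homotopic transition functions define equivalent bundles \cite{Ste51}. For $\tau\in[0,1]$ let $\Gamma_{ij}(\rho,\tau)=(1-\tau)I+\tau\Delta_{ij}(\rho)$. Its eigenvalues are positive near $\cS_{ij}$, so it is invertible there. We first find $C^1$ matrices $\Omega_i(\rho,\tau)$ such that
\begin{equation}\label{linear}
\Gamma_{ij}\Omega_i=\Omega_j\Gamma_{ij}+\partial_\tau\Gamma_{ij}\quad\text{on }\cS_{ij}\times[0,1].
\end{equation}

Fix $\rho_0\in\cP$. The surfaces are closed and finite in number, so a small open ball about $\rho_0$ meets only those that contain $\rho_0$. Shrink the ball until the corresponding $\Gamma_{ij}$ are invertible on it. Equation (\ref{linear}) determines either of $\Omega_i,\Omega_j$ from the other. Since $\cG(\rho_0)$ has no cycle, we can set $\Omega=0$ at one vertex of each connected component and propagate along the edges without conflict. This solves (\ref{linear}) on the ball.

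Cover $\cP$ by finitely many such balls and combine the local solutions with a smooth partition of unity in $\rho$. Equation (\ref{linear}) is affine in the $\Omega_i$ and contains no derivative in $\rho$. The combination therefore solves it on all surfaces.

Now solve the linear equations $\partial_\tau\Theta_i=\Theta_i\Omega_i$, $\Theta_i(\rho,0)=I$. The solutions are invertible and $C^1$ in $\rho$. On $\cS_{ij}$, (\ref{linear}) gives
\[
\partial_\tau(\Theta_i-\Theta_j\Gamma_{ij})=(\Theta_i-\Theta_j\Gamma_{ij})\Omega_i .
\]
The difference vanishes at $\tau=0$, hence for all $\tau$. Thus $T_i=\Theta_i(\cdot,1)$ satisfies (\ref{match}).

\emph{Step 4: (b) implies (c).} In mode $i$, use $\tilde x_k=T_i(\rho)x_k$ as the state of the controller from Step 2. Its matrices become
\begin{equation}\label{gains}
\begin{aligned}
\tilde A_{k,i}&=\big(T_iA_{k,i}^0+T_iZ_i^{-1}\dot P_i+\dot T_i\big)T_i^{-1},&\tilde B_{k,i}&=T_iB_{k,i},\\
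\tilde C_{k,i}&=C_{k,i}T_i^{-1},&\tilde\Delta_{ij}&=T_j\Delta_{ij}T_i^{-1},
\end{aligned}
\end{equation}
and $\tilde D_{k,i}=0$. The functions $V_i(x,T_i^{-1}\tilde x_k)$ form a certificate for it. By (\ref{match}), $\tilde\Delta_{ij}=I$.
\end{proof}

The boundary LMI of \cite{Wu26} is a congruence transform of (\ref{jump}). Steps 1 and 2 thus show that (\ref{lmiB}) is what remains of it when the reset variable is eliminated. Reset-free synthesis under an acyclic logic is the convex problem
\[
\min_{R_i,S_i,\gamma_i}\ \sum_{i}\kappa_i\gamma_i\qquad\text{subject to (\ref{lmiR})--(\ref{lmiB})},
\]
for any weights $\kappa_i\ge0$. Every solution, including one found with finitely many basis functions, gives a reset-free controller without further optimization. That controller has the same input--output behavior as the hybrid controller (\ref{central})--(\ref{reset}).

For a chain, the $T_i$ can be written down. On the overlap $[l_{i+1},r_i]$, let $\chi$ be a $C^1$ function rising from $0$ to $1$ with zero slope at both ends. Put
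\begin{equation}\label{explicit}
\begin{aligned}
T_i&=I+\chi\,\big(\Delta_{i,i+1}(r_i)-I\big),\\
T_{i+1}&=I+(1-\chi)\big(\Delta_{i+1,i}(l_{i+1})-I\big),
\end{aligned}
\end{equation}
and put $T_i=I$ outside the overlaps. These matrices are invertible and satisfy (\ref{match}). Each jump is thereby spread across the overlap that precedes it.

The same freedom can be used to remove the rate instead.

\begin{thm}\label{thm:one}
For a chain, statements (a)--(c) are also equivalent to:
\begin{enumerate}
\item[(d)] A rate-free controller of order $n$, with $\Delta_{i,i+1}=I$ for all $i$, has a certificate.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (d) implies (a). Given (b), let $T_i$ solve the linear equation $T_i'=-T_iZ_i^{-1}P_i'$ on $\cP_i$, where the prime is $d/d\rho$. This is the device for non-switched designs mentioned in the introduction. Choose $T_1(l_1)=I$ and, recursively, $T_{i+1}(r_i)=T_i(r_i)\Delta_{i,i+1}^{-1}$. Then the rate terms in (\ref{gains}) cancel, and $\tilde\Delta_{i,i+1}=I$.
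\end{proof}

For several parameters, take a chain on each axis. The modes are multi-indices $i=(i_1,\dots,i_m)$, and $\cP_i$ is the product of the corresponding intervals. Under the \emph{independent logic}, each coordinate follows its own chain, and simultaneous switches are executed in succession. The surfaces are then whole faces of the boxes. This logic has a cycle wherever two coordinates are at thresholds.

The cycles can be removed without changing the regions. Assign distinct numbers $\varepsilon_i>0$ to the modes. Under the \emph{staggered logic}, mode $i$ is still left when some coordinate reaches a threshold that bounds its current interval. At that instant, every coordinate within $\varepsilon_i$ of such a threshold advances to the neighboring interval. The surface $\cS_{ij}$ is the closure of the set where this rule sends $i$ to $j$.

\begin{thm}\label{thm:grid}
Suppose that (b) holds for a rectangular partition under the independent logic. Then there is $\varepsilon>0$ such that, for all distinct $\varepsilon_i\in(0,\varepsilon)$, the staggered logic is acyclic and admits a reset-free controller of order $n$ with a certificate at the same levels $\gamma_i$.
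\end{thm}

\begin{proof}
Let $\mathcal E_k$ be the set of interval endpoints on axis $k$. Take $\varepsilon$ less than half the smallest distance between two points of any $\mathcal E_k$.

If $\rho\in\cS_{ij}$, every coordinate of $\rho$ is at distance at least $\varepsilon_i$ from the thresholds bounding its interval in mode $j$. Hence the logic has a positive dwell time, and no mode is both a source and a target of switches at the same $\rho$. A cycle in $\cG(\rho)$ must therefore alternate between sources and targets.

Let $i$ be a source on such a cycle, with neighbors $j\ne j'$. Choose $k$ with $j_k\ne j_k'$. Coordinate $k$ is advanced for one of these targets and not for the other, so $\operatorname{dist}(\rho_k,\mathcal E_k)=\varepsilon_i$. The $\varepsilon_i$ are distinct, so the two neighbors of every other source on the cycle agree in coordinate $k$. Following the rest of the cycle gives $j_k=j_k'$, a contradiction. The logic is acyclic.

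It remains to obtain (\ref{lmiB}) on the new surfaces. Let $g_i(\rho)=\sum_kg_{k,i_k}(\rho_k)$, where $g_{k,i_k}$ is smooth, equals $1$ at the two ends of interval $i_k$, and vanishes on the rest of $\mathcal E_k$. On each surface $\cS_{ij}$ of the independent logic, $g_i-g_j=1$. Replace $R_i,S_i$ by $R_i-\mu g_iI$ and $S_i+\mu g_iI$. For small $\mu>0$, (\ref{lmiR})--(\ref{lmiC}) persist, and (\ref{lmiB}) holds with margin $\mu I$ on those surfaces.

Now let $\rho$ lie on a staggered surface $\cS_{ij}$. Move each advanced coordinate to its threshold, obtaining $\rho^*$ with $\max_k|\rho_k-\rho^*_k|\le\varepsilon$. At $\rho^*$, a sequence of independent switches leads from $i$ to $j$. Hence $R_j-R_i\ge\mu I$ and $S_i-S_j\ge\mu I$ at $\rho^*$. By uniform continuity, (\ref{lmiB}) holds at $\rho$ once $\varepsilon$ is small. Theorem \ref{thm:main} now applies.
\end{proof}

\section{Case Studies}\label{sec:case}

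This section shows that the reset does matter in two situations left out above: at a cycle, and when the rate is unavailable. The lower bounds apply to every controller of the stated class that attains the level, whether or not it has a certificate.

\subsection{Plant Modeling}

Both examples use the plant
\begin{equation}\label{family}
\begin{aligned}
\dot x&=-(p+s+d)x+bw_1+\beta w_2+\alpha u,\\
z&=(cx,\ u-\alpha sx),\qquad y=w_2-\beta px,
\end{aligned}
\end{equation}
with $x,u,y,w_1,w_2\in{\bf R}^n$. The coefficients are scalar functions of the mode and of $\rho$, with
\[
1\le p\le2,\quad 3\le s\le4,\quad b=\sqrt{2-\beta^2},\quad c=\sqrt{p^2-(\alpha^2-1)s^2}.
\]
Write $q=s-p$ and take all $\gamma_i=\gamma$. Then
\begin{align*}
\Phi(P)&=(2/\gamma-\gamma\alpha^2)P^2+2(\alpha^2s-p-s-d)P+(c^2/\gamma)I,\\
\Psi(S)&=(b^2/\gamma)S^2+2(\beta^2p-p-s-d)S+\big((p^2+s^2)/\gamma-\gamma\beta^2p^2\big)I .
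\end{align*}
Both $\Phi(pI)$ and $\Psi(sI)$ decrease strictly with $\gamma$. Evaluating them at $\gamma=1$ shows that $R_i=p^{-1}I$, $S_i=sI$ satisfy (b) for every $\gamma>1$, provided that
\begin{equation}\label{feas}
\dot p\le(\alpha^2-1)q^2+2dp,\qquad \dot s\le(\beta^2-1)q^2+2ds
\end{equation}
for all allowed rates, and that neither $p$ nor $s$ increases at a switch.

Call $e=(i,\rho)$ a \emph{neutral point} if $\alpha=\beta=1$ and $d=0$ there. At such a point and at $\gamma=1$, $\Phi(P)=(P-pI)^2$ and $\Psi(S)=(S-sI)^2$. Considering eigenvalues, we obtain
\begin{equation}\label{pin}
\Phi(P)\le0,\ \ \Psi(S)\le0\quad\Longrightarrow\quad P=pI+o(1),\ \ S=sI+o(1).
\end{equation}
Here and in the next lemma, $o(1)$ tends to zero in norm as $\gamma\downarrow1$, uniformly in the dimensions and in the controller. Set
\[
W_e(x,\xi)=p_e\|x\|^2+q_e\|x-\xi\|^2 .
\]

Call $(\rho,\sigma)$ a \emph{limit pair} if $(\rho,\dot\rho,\sigma)$ is an almost everywhere limit of such triples for admissible pairs, with starting times tending to $-\infty$. In our examples every constant pair with $\rho\in\cP_\sigma$ is a limit pair. The following lemma compares required supply before a transition with available storage after it, an idea used for switched gains in \cite{Hes03}.

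\begin{lem}\label{lem:store}
Suppose that a reset-free controller attains a level $\gamma>1$ sufficiently close to $1$. Then there are $\eta=o(1)$ and, for each neutral point $e$, matrices $E_e\in{\bf R}^{n_k\times n}$ and $H_e\in{\bf R}^{n\times n_k}$ with the following properties. Let a limit pair rest at a neutral point $e$ for $t<0$ and at a neutral point $f$ for $t>t_1\ge0$.
\begin{enumerate}
\item[(i)] Every closed-loop trajectory on $[0,t_1]$ with $x_k(0)=E_e\xi$ satisfies
\begin{multline}\label{store}
(1-\eta)W_f\big(x(t_1),H_fx_k(t_1)\big)\le(1+\eta)W_e(x(0),\xi)\\
+\int_0^{t_1}\big(\gamma\|w\|^2-\gamma^{-1}\|z\|^2\big)dt .
\end{multline}
\item[(ii)] If $t_1=0$, and $p_e=p_f$ or $s_e=s_f$, then
\[
H_fE_e=\frac{q_e}{s_e-p_f}\,I+o(1).
\]
In particular, $H_eE_e=I+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Add an input $\mu w'$ to $\dot x_{cl}$ and append the output $\mu x_{cl}$. By uniform exponential stability, the augmented loop still attains level $\gamma$ for small $\mu>0$. Its coefficients are bounded, so its decay estimate and its finite-horizon gain inequality pass to limit pairs.

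Frozen at $e$, the augmented loop is stable, controllable and observable, with gain less than $\gamma$. Use the supply rate $\gamma\|\text{input}\|^2-\gamma^{-1}\|\text{output}\|^2$. The required supply $V_e^-$ is the infimum of the supply needed to reach a state from zero. The available storage $V_e^+$ is the supremum of the supply that can be extracted from it. By \cite{Wil72}, both are positive definite quadratic forms that satisfy the dissipation inequality.

Concatenate a trajectory at $e$ starting from zero, the given trajectory with $w'=0$, and a trajectory at $f$. The total supply is nonnegative. Optimizing the first and last pieces gives
\begin{equation}\label{concat}
V_f^+(x_{cl}(t_1))\le V_e^-(x_{cl}(0))+\int_0^{t_1}\big(\gamma\|w\|^2-\gamma^{-1}\|z\|^2\big)dt .
\end{equation}

Write the matrix of either form as $\left[\begin{smallmatrix}S&N\\ N^T&G\end{smallmatrix}\right]$, and put $Z=NG^{-1}N^T$, $P=S-Z$. Step 1 of the proof of Theorem \ref{thm:main}, with nonstrict inequalities, gives $\Phi(P)\le0$ and $\Psi(S)\le0$. By (\ref{pin}), $Z=qI+o(1)$ is invertible. Moreover, the form
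\[
U(x,\xi)=x^TPx+(x-\xi)^TZ(x-\xi)
\]
lies between $(1-\eta)W_e$ and $(1+\eta)W_e$, with $\eta=o(1)$.

Using the blocks of $V_e^-$, define $E_e=-G^{-1}N^T$. Then $V_e^-(x,E_e\xi)=U(x,\xi)$. Using the blocks of $V_e^+$, define $H_e=-Z^{-1}N$. Since $G\ge N^TZ^{-1}N$, we have $V_e^+(x,x_k)\ge U(x,H_ex_k)$. Substitution in (\ref{concat}) proves (i).

For (ii), put $\Delta=H_fE_e$ and $\theta=(1+\eta)/(1-\eta)$. By (i), the quadratic form $\theta W_e(x,\xi)-W_f(x,\Delta\xi)$ is nonnegative. If $p_e=p_f$, setting $\xi=x$ gives $q_f\|I-\Delta\|^2\le(\theta-1)p_e$. If $s_e=s_f$, the first diagonal block of the form is $(\theta-1)s_eI$ and the second is at most $\theta q_eI$. Its off-diagonal block therefore satisfies
\[
\|q_f\Delta-\theta q_eI\|^2\le(\theta-1)\theta s_eq_e .
\]
The stated formula follows in both cases.
\end{proof}

\subsection{Controller Order at a Cycle}

Take two parameters, $\cV=[-1,1]^2$, and the independent logic with intervals $[-2,0]$ and $[-1,1]$ on each axis. In mode $(i_1,i_2)$ let $\alpha=\beta=1$, $d=|\rho_1|+|\rho_2|$, and
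\begin{equation}\label{ex1}
p=\begin{cases}2,&i_1=1,\\ 1+\rho_1^2,&i_1=2,\end{cases}\qquad
s=\begin{cases}4,&i_2=1,\\ 3+\rho_2^2,&i_2=2.\end{cases}
\end{equation}

\begin{thm}\label{thm:corner}
For the plant (\ref{family}), (\ref{ex1}), every level $\gamma>1$ is attained by a controller of order $n$ with resets. There is $\gamma_0>1$, independent of $n$, such that every reset-free controller attaining level $\gamma_0$ has order $n_k\ge3n/2$, even if it uses the rate.
\end{thm}

\begin{proof}
We have $\dot p\le2|\rho_1|\le2dp$ and $\dot s\le2|\rho_2|\le2ds$, so (\ref{feas}) holds. At a switch, $p$ and $s$ either drop by $1$ or stay unchanged. Thus (b) holds for every $\gamma>1$, and Step 2 of the proof of Theorem \ref{thm:main} gives the first claim.

At $\rho=0$ all four modes are neutral. For the modes $11,21,12,22$, the values of $(p,s)$ are $(2,4),(1,4),(2,3),(1,3)$. Consider the four switches
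\[
11\to21,\qquad 21\to22,\qquad 11\to12,\qquad 12\to22 .
\]
For each, the pair with $\rho\equiv0$ that makes this switch at $t=0$ is a limit pair. Indeed, hold the other coordinate at $-\delta$ or $\delta$, according as its index is $1$ or $2$. Move the switching coordinate from $-\delta$ to $\delta$ during $[-\delta,\delta]$, and let $\delta\downarrow0$.

For a reset-free controller attaining $\gamma$, Lemma \ref{lem:store}(ii) gives, up to $o(1)$,
\[
H_{21}E_{11}=\tfrac23I,\quad H_{22}E_{21}=I,\quad H_{12}E_{11}=I,\quad H_{22}E_{12}=\tfrac12I,
\]
and $H_eE_e=I$. Hence $\Pi_e=E_e(H_eE_e)^{-1}H_e$ is a projection of rank $n$ on ${\bf R}^{n_k}$, and
\[
H_{22}(\Pi_{21}-\Pi_{12})E_{11}=\big(\tfrac23-\tfrac12\big)I+o(1).
\]
Fix $\gamma=\gamma_0$ so close to $1$ that the right side is invertible. Then
\[
n\le\operatorname{rank}(\Pi_{21}-\Pi_{12})\le\operatorname{rank}(I-\Pi_{21})+\operatorname{rank}(I-\Pi_{12})=2(n_k-n),
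\]
which is the stated bound.
\end{proof}

The two routes through the corner call for different resets, $2/3$ and $1/2$, and no change of coordinates of order $n$ can absorb both. By Theorem \ref{thm:grid}, staggering the logic slightly brings the required order back to $n$.

\subsection{Controller Design without Rate Measurement}

Now take $n=1$, the chain $\cP_1=[-2,1]$, $\cP_2=[-1,2]$, and $|\dot\rho|\le\nu=1/20$. Let $\chi(r)$ equal $0$ for $r\le0$, $3r^2-2r^3$ on $[0,1]$, and $1$ for $r\ge1$. Define
\begin{equation}\label{ex2}
\begin{gathered}
(p,s)=\begin{cases}\big(1+\chi(\rho+1),\ 3+\chi(\rho)\big)&\text{in mode }1,\\ (1,4)&\text{in mode }2,\end{cases}\\
d=0,\qquad \alpha=\sqrt{1+\nu p'/q^2},\qquad \beta=\sqrt{1+\nu s'/q^2}.
\end{gathered}
\end{equation}
Then $1\le\alpha^2,\beta^2\le1.075$, and at every point at least one of $\alpha,\beta$ equals $1$. Since $s=3$ wherever $\alpha>1$, the coefficients $b$ and $c$ are real and positive.

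\begin{thm}\label{thm:rate}
For the plant (\ref{family}), (\ref{ex2}), every level $\gamma>1$ is attained by a first-order reset-free controller, and also by a first-order rate-free controller. There is $\gamma_0>1$ that is attained by no first-order controller that is both reset-free and rate-free.
\end{thm}

\begin{proof}
Condition (\ref{feas}) holds by construction. The switch at $\rho=1$ changes $(p,s)$ from $(2,4)$ to $(1,4)$, and the switch at $\rho=-1$ changes it from $(1,4)$ to $(1,3)$. Theorems \ref{thm:main} and \ref{thm:one} give the first claim.

Suppose the second claim fails. Then first-order, reset-free, rate-free controllers attain a sequence of levels $\gamma\downarrow1$, with $\gamma\le2$. All limits below are along this sequence.

\emph{Step 1: $A_{k,i}(\rho)\to0$ uniformly.} Freeze the mode and the parameter, and let $K(\lambda)=D_k+C_kB_k/(\lambda-A_k)$. The frozen loop is stable with gain at most $\gamma$. For $\omega\ge20$, consider its sinusoidal solution with $w_1=0$ and with $y$ of complex amplitude $1$. Writing $K=K(\mathrm i\omega)$, the amplitude of $x$ satisfies
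\[
(\mathrm i\omega+p+s-\beta^2p)x=\beta+\alpha K,\qquad |K-\alpha sx|\le\gamma|1+\beta px| .
\]
These relations give $|K|\le2+(1+|K|)/2$, so $|K|\le5$. Consequently $|D_k|\le5$ and $|C_kB_k|\le10(20+|A_k|)$.

If the claim of this step fails, $|A_k|$ stays away from zero along a subsequence of controllers and points $(i,\rho)$, and $K(0)$ is then bounded. Pass to a further subsequence along which the points converge and $K(0)$ converges to a real number $u$. For any $x$, each of these frozen loops has an equilibrium with $y=1$ and control $K(0)$, for a suitable constant $w$. At such an equilibrium $\|z\|\le\gamma\|w\|$. In the limit, $J=\|w\|^2-\|z\|^2$ is nonnegative for every $x$, where
\[
w_2=1+\beta px,\qquad bw_1=(p+s)x-\beta w_2-\alpha u .
\]
If $\beta=1$ at the limit point, then $J=(1+\alpha u)^2+1-u^2-2qx$, which is negative for large $x$. If $\beta>1$, then $\alpha=1$, and $x=(u+\beta)/q$ gives $J=1-\beta^2<0$. Both cases are contradictory.

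\emph{Step 2: crossing the overlap.} The four points
\[
e_1=(1,-1),\qquad e_2=(1,1),\qquad e_3=(2,1),\qquad e_4=(2,-1)
\]
are neutral. Consider the passage from $e=e_1$ to $f=e_2$, or from $e=e_3$ to $f=e_4$, at full speed in time $t_1=40$. With rest before and after, each is a limit pair, as one sees by scaling $\rho$ by $1-\delta$. Along both passages, $\dot p=(\alpha^2-1)q^2$.

Start from $x(0)=1$, $x_k(0)=E_e$, and apply $w=(bpx,\beta px)$. Then $y=0$, so $x_k(t_1)=gE_e$ with $g=\exp\int_0^{t_1}A_k\,dt$. By Step 1, $g\to1$. With $v=u-\alpha qx$, substitution in (\ref{family}) gives
\[
\dot x=\frac{\dot p}{q}\,x+\alpha v,\qquad \|w\|^2-\|z\|^2=\frac{d}{dt}(px^2)-v^2 .
\]
The first equation shows that $\sup|x|\le C(1+\|v\|_2)$ on $[0,t_1]$, with $C$ independent of the controller. Insert the second equation in (\ref{store}) with $\xi=1$, writing the integrand as $\gamma^{-1}(\|w\|^2-\|z\|^2)+(\gamma-\gamma^{-1})\|w\|^2$. We obtain
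\[
\gamma^{-1}\|v\|_2^2+(1-\eta)q_f\big(x(t_1)-gH_fE_e\big)^2\le o(1)\big(1+\|v\|_2^2\big).
\]
Hence $\|v\|_2\to0$ and $H_fE_e\to\exp\int_0^{t_1}(\dot p/q)\,dt$. In mode 1 the integral is $\int_1^2dp/(3-p)=\ln2$, and in mode 2 it is zero. Therefore
\[
H_{e_2}E_{e_1}\to2,\qquad H_{e_4}E_{e_3}\to1 .
\]

\emph{Step 3: closing the loop.} The instantaneous switches $e_2\to e_3$ and $e_4\to e_1$ are limit pairs: rest at distance $\delta$ from the threshold and then move to it. Lemma \ref{lem:store}(ii) gives
\[
H_{e_3}E_{e_2}\to\tfrac23,\qquad H_{e_1}E_{e_4}\to1 .
\]
The product of these four quantities tends to $4/3$. All factors are scalars, so the same product equals $\prod_{\ell=1}^4H_{e_\ell}E_{e_\ell}$, which tends to $1$. This contradiction completes the proof.
\end{proof}

This example also separates Theorem \ref{thm:main} from the earlier reset-free conditions. Condition (\ref{luwu}) and its dual each imply (\ref{lmiB}). For $\gamma$ near $1$, (\ref{pin}) forces every solution of (\ref{lmiR})--(\ref{lmiC}) to have $(R^{-1},S)$ close to $(p,s)$ at the four neutral points. Thus $S-R^{-1}$ rises from about $2$ to about $3$ at $\rho=1$, which violates (\ref{luwu}). Likewise $R-S^{-1}$ falls from about $3/4$ to about $2/3$ at $\rho=-1$, which violates the dual condition. Both are infeasible at levels for which (\ref{gains}) and (\ref{explicit}) give a reset-free controller.

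Finally, consider the AMB design of \cite{Wu26}, which uses a chain and takes each $R_i$ constant. Applying (\ref{lmiB}) at both ends of an overlap gives $R_i=R_{i+1}$. Then $\dot P_i=0$, and (\ref{reset}) gives $\Delta_{ij}=I$. Any solution of the synthesis conditions with that parameterization is therefore realized, at the same levels, by the controller (\ref{central}) with neither reset nor rate. This is the convex special case of \cite{LuW04}.

\section{Concluding Remarks}\label{sec:conc}

For regular plants under acyclic hysteresis switching, with the parameter rate available, controller resets add nothing to the multiple Lyapunov function test. The bilinear reset-free problem is equivalent to LMIs, and a full-order controller is recovered by a parameter-dependent change of coordinates. In one parameter, reset and rate measurement can be exchanged for each other, although a full-order controller cannot always do without both. For rectangular partitions, the obstruction lies where switching surfaces meet, and a small change of the logic removes it.

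Several questions remain. The lower bounds use mode-dependent plants and do not quantify the performance gap. We have not shown that $3n/2$ is the worst case at a corner, or characterized the cyclic logics for which resets are removable. The rate gain introduced by (\ref{explicit}) also grows as the overlap narrows, so its sensitivity to errors in the measured rate deserves study.

\end{document}
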